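\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A short proof of strong consistency in a semi-parametric model for ice accumulation rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and elementary proof of the strong consistency theorem of Srivastava and Sengupta for a semiparametric regression model with densely sampled Ornstein-Uhlenbeck errors. The least squares criterion is treated throughout as the squared length of one Gaussian vector. A Chernoff bound gives its convergence at each parameter value, and the triangle inequality makes the convergence uniform. No stochastic calculus or ergodic theorem is needed, and no assumption is added. The same triangle inequality gives strong consistency of the kernel smoothed estimators.
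\end{abstract}

\section{Introduction}\label{s1}

How strongly the accumulation of Antarctic ice responds to temperature is a question that ice cores can address over very long periods. The response has to be separated from the thinning of old ice, and the errors at neighbouring depths are highly correlated. \citet{SS} proposed a model with a linear temperature effect, an unspecified monotone thinning function and errors sampled from an Ornstein-Uhlenbeck (OU) process (see \citet{SSG} for a related analysis of three sites). Their main theorem asserts that the least squares estimators are strongly consistent.

Since the work of \citet{Jennrich}, it has been standard to deduce such a result from almost sure uniform convergence of the criterion. The difficulty here is that the errors form a triangular array in which the correlation of neighbours tends to one. The only earlier proof for this model that we know of is that of \citet{SS}. It expands the criterion into four sums and replaces the random sums by time integrals. The discretization errors are split into nine terms, which are studied through Wiener integrals. The time integrals are then handled by an ergodic theorem for diffusions, an interchange of stochastic and ordinary integration, and a Gaussian tail bound.

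In this article, we observe that all these steps can be avoided by leaving the square unexpanded. The criterion is the squared length of the residual vector, divided by $n$. This vector is Gaussian, and a change of parameter only translates it by a non-random vector. The first fact gives pointwise convergence, and the second gives uniformity.

The individual tools are classical. Our only lemma is a crude form of the tail bounds for Gaussian quadratic forms of \citet{LM} and \citet{Bechar}, and we prove it in full by the moment generating function method used there. Measuring the dependence of Gaussian regression errors by the largest eigenvalue of their covariance matrix is also familiar; see \citet{CDM}. For covering arguments in least squares, see \citet{vdG}, and for the passage from pointwise to uniform convergence by equicontinuity, see \citet{Newey}. We use the summability condition on the sampling interval through the Borel-Cantelli lemma, as \citet{SS} do for their cross term. Our contribution is the arrangement, in which one tail bound for the whole criterion is the only probabilistic step.

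Section~\ref{s2} recalls the model and the estimators. Section~\ref{s3} states the three theorems of \citet{SS} on almost sure convergence, with their original numbering. Section~\ref{s4} discusses the scope of the argument. The complete proofs follow in the supplementary material (Section~\ref{s5}).

\section{The model and the estimators}\label{s2}

Fix $\Delta>0$ and let $d_i=i\Delta/n$. The logarithm $y_i$ of the apparent accumulation rate at depth $d_i$ is related to the temperature $x_i$ and the age $z_i\in[0,A]$ by
\begin{equation}\label{model}
y_i=\log(1+\gamma_0x_i)+\log g_0(z_i)+\varepsilon_i,\qquad i=1,2,\ldots,n.
\end{equation}
The true parameter $\theta_0=(\gamma_0,g_0)$ belongs to $\Theta=\Gamma\times\mathcal G$. Here $\Gamma=[-(1-\lambda)/x^{(M)},(1-\lambda)/x^{(M)}]$, with $0<\lambda<1$ and $x^{(M)}>0$, and $\mathcal G$ is a compact subset of $C[0,A]$ whose members are positive and non-increasing. Thus $\Theta$ is compact under the distance $|\gamma-\gamma'|+\|g-g'\|_\infty$.

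The least squares estimator $\hat\theta_n=(\hat\gamma_n,\hat g_n)$ is any minimizer over $\Theta$ of
\begin{equation}\label{loss}
Q_n(\gamma,g)=\frac1n\sum_{i=1}^n\bigl(y_i-\log(1+\gamma x_i)-\log g(z_i)\bigr)^2.
\end{equation}
Given a kernel $K$ and a bandwidth $h=h_n>0$, the smoothed estimators are
\begin{equation}\label{smooth}
\log\tilde g_n(z)=\frac{\sum_{i=1}^nK\left(\frac{z-z_i}{h}\right)\log\hat g_n(z_i)}{\sum_{i=1}^nK\left(\frac{z-z_i}{h}\right)},
\qquad
\tilde\gamma_n\in\mathop{\arg\min}_{\gamma\in\Gamma}Q_n(\gamma,\tilde g_n).
\end{equation}

\section{Strong consistency}\label{s3}

The conditions on the ages, the temperatures and the errors are those of \citet{SS}.

\begin{assumption}\label{A1}
The ages $z_1<\cdots<z_n$ are given by $z_i=z(d_i)$ for a Lipschitz function $z:[0,\Delta]\to[0,A]$.
\end{assumption}

\begin{assumption}\label{A2}
The temperatures are given by $x_i=x(d_i)$ for a Lipschitz function $x:[0,\Delta]\to[-x^{(M)},x^{(M)}]$.
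\end{assumption}

\begin{assumption}\label{A3}
The errors are $\varepsilon_i=\varepsilon(i\rho_n)$, where $\varepsilon(\cdot)$ is the stationary OU process with parameters $\beta,\sigma>0$, that is, the continuous zero mean Gaussian process with
\[
\operatorname{Cov}(\varepsilon(s),\varepsilon(t))=v\,e^{-\beta|s-t|},\qquad v=\frac{\sigma^2}{2\beta}.
\]
The positive numbers $\rho_n$ tend to $0$, and $\sum_{n}e^{-cn\rho_n}<\infty$ for every $c>0$.
\end{assumption}

For $\theta=(\gamma,g)\in\Theta$, write
\[
m_\theta(w)=\log(1+\gamma x(w))+\log g(z(w)),\qquad
Q(\theta)=\frac1\Delta\int_0^\Delta\bigl(m_{\theta_0}(w)-m_\theta(w)\bigr)^2dw.
\]
Both logarithms have positive arguments, so $m_\theta(w)$ is jointly continuous on the compact set $\Theta\times[0,\Delta]$. Hence $\theta\mapsto m_\theta$ is continuous from $\Theta$ into $C[0,\Delta]$. In particular, $Q_n$ and $Q$ are continuous, and $Q_n$ attains its minimum.

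\begin{theorem}\label{thm1}
Let Assumptions~\ref{A1}--\ref{A3} hold. Then
\[
D_n:=\sup_{\theta\in\Theta}\left|Q_n(\theta)-Q(\theta)-\frac{\sigma^2}{2\beta}\right|\to0\quad\mbox{almost surely}.
\]
\end{theorem}

The main theorem follows from this one.

\begin{theorem}\label{thm2}
Let Assumptions~\ref{A1}--\ref{A3} hold, and let $\theta_0$ be the only minimizer of $Q$ on $\Theta$. Then $|\hat\gamma_n-\gamma_0|+\|\hat g_n-g_0\|_\infty\to0$ almost surely.
\end{theorem}

By compactness, the members of $\mathcal G$ have a common lower bound $b>0$. Since the logarithm is Lipschitz on $[b,\infty)$, we obtain a corollary.

\begin{cor}\label{cor1}
In the setting of Theorem~\ref{thm2}, $\|\log\hat g_n-\log g_0\|_\infty\to0$ almost surely.
\end{cor}

For the smoothed estimators, \citet{SS} require $K$ and $g_0$ to be differentiable. We need only the following condition.

\begin{assumption}\label{A4}
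The kernel $K$ is positive on $(-1,1)$ and zero elsewhere.
\end{assumption}

\begin{theorem}\label{thm3}
In the setting of Theorem~\ref{thm2}, let Assumption~\ref{A4} hold and let $h_n\to0$. Then, almost surely,
\begin{enumerate}[(i)]
\item $\sup_z|\log\tilde g_n(z)-\log g_0(z)|\to0$, where $z$ ranges over the points of $[0,A]$ at which the ratio in \eqref{smooth} is defined (these include every $z_i$);
\item $\tilde\gamma_n\to\gamma_0$.
\end{enumerate}
\end{theorem}

Uniqueness of the minimizer of $Q$ is implicit in the original statement of Theorem~\ref{thm3}, whose proof invokes Theorem~\ref{thm2}.

\section{Discussion}\label{s4}

The proofs use little of the structure of model~\eqref{model}. Continuity of $x$ and $z$ is enough, and monotonicity plays no role. The errors may be any triangular array whose $n$th row is a zero mean Gaussian vector with all variances equal to $v$, provided that the largest eigenvalue $L_n$ of its covariance matrix satisfies $\sum_ne^{-cn/L_n}<\infty$ for every $c>0$. The rows need not come from a single path.

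Working with the rows also avoids two gaps in the earlier proof of Theorem~\ref{thm1}. That proof is carried out at a fixed parameter value, and does not address uniformity over $\Theta$. Further, it applies a lemma requiring bounded paths (Lemma~2 there) to the process $(e^{2\beta u}-1)^{-1/2}\int_0^ue^{\beta s}dW(s)$, $u>0$, where $W$ is a Wiener process. This process has a fixed marginal distribution, but its paths are unbounded by the law of the iterated logarithm.

Theorem~\ref{thm2} concerns minimizers of $Q_n$ over $\Theta$, as does its original proof. \citet{SS} use the same symbols for the limit of a coordinate descent started at $\gamma=0$, with the step in $g$ computed by isotonic regression. The theorem cannot be read as a statement about that limit, whether or not the step is confined to $\mathcal G$. If it is not confined, then the first fitted value is at least the first response, so that $\log\hat g_n(z_1)\ge y_1-\log(1+\hat\gamma_nx_1)$. The conclusion of Theorem~\ref{thm2} would force $\varepsilon(0)=\lim_n\varepsilon(\rho_n)\le0$, which has probability $1/2$.

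If the step is confined to $\mathcal G$, then the descent can stall. Take $A=\Delta=1$, $z(w)=w$, $x(w)=-w$, $\gamma_0>0$ and $\mathcal G=\{g_0,g_1\}$, where $g_1(z)=e^\eta(1-\gamma_0z)g_0(z)$ and $\eta>0$. Then $Q$ vanishes only at $\theta_0$, and $Q(0,g_1)=\eta^2$. For small $\eta$, the $L^2$ distance between $\log g_0$ and $\log g_1$ exceeds $3\eta$, so no $\gamma$ has both $Q(\gamma,g_0)$ and $Q(\gamma,g_1)$ below $2\eta^2$. Once $2D_n<\eta^2$, every iterate has $Q<2\eta^2$. The descent therefore starts at $g_1$ and never leaves it.

Finally, \citet{SS} have a fourth theorem, on convergence in probability of the estimators of $\beta$ and $\sigma^2$ used in their bootstrap. It is separate from the strong consistency results and is not treated here.

\section*{Supplementary material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

This part contains all the proofs. The symbol $\|\cdot\|$ denotes the Euclidean norm.

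\section{Proofs of the theorems}\label{s5}

\begin{proof}[Proof of Theorem~\ref{thm1}]
We have $Q_n(\theta)=\|r(\theta)\|^2/n$, where the residual vector $r(\theta)$ has coordinates $\varepsilon_i+m_{\theta_0}(d_i)-m_\theta(d_i)$.

First fix $\theta$. By convergence of Riemann sums,
\begin{equation}\label{mean}
EQ_n(\theta)=v+\frac1n\sum_{i=1}^n\bigl(m_{\theta_0}(d_i)-m_\theta(d_i)\bigr)^2\to v+Q(\theta).
\end{equation}
The vector $r(\theta)$ is Gaussian with covariance matrix $(ve^{-\beta\rho_n|i-j|})_{i,j}$. The eigenvalues of this matrix do not exceed its largest row sum, which is at most
\[
v\Bigl(1+2\sum_{k\ge1}e^{-\beta\rho_nk}\Bigr)\le v\Bigl(1+\frac{2}{\beta\rho_n}\Bigr)\le\frac{\kappa v}{\rho_n},
\qquad\mbox{where }\kappa=\frac2\beta+\sup_n\rho_n<\infty.
\]
As $E\|r(\theta)\|^2\ge nv$, Lemma~\ref{lem} below gives
\[
P\left(\left|\frac{Q_n(\theta)}{EQ_n(\theta)}-1\right|\ge\delta\right)\le2\exp\left(-\frac{\delta^2n\rho_n}{16\kappa}\right),\qquad0<\delta\le1.
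\]
The right hand side is summable by Assumption~\ref{A3}. By the Borel-Cantelli lemma and \eqref{mean}, $Q_n(\theta)\to Q(\theta)+v$ almost surely.

Now put $R_n=\sqrt{Q_n}$ and $R=\sqrt{Q+v}$. The errors cancel in $r(\theta)-r(\theta')$, so the triangle inequality gives
\begin{equation}\label{lip}
|R_n(\theta)-R_n(\theta')|\le\frac{\|r(\theta)-r(\theta')\|}{\sqrt n}\le\|m_\theta-m_{\theta'}\|_\infty.
\end{equation}
Letting $n\to\infty$, we get the same bound for $|R(\theta)-R(\theta')|$. Given $\delta>0$, compactness provides a finite set $F\subset\Theta$ such that every $m_\theta$ is uniformly within $\delta$ of some $m_{\theta'}$ with $\theta'\in F$. Therefore
\[
\sup_\Theta|R_n-R|\le2\delta+\max_F|R_n-R|,
\]
and the last maximum tends to $0$ almost surely. Taking $\delta=1,1/2,1/3,\ldots$ shows that $R_n\to R$ uniformly, almost surely. Since $R$ is bounded, the squares also converge uniformly.
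\end{proof}

\begin{lemma}\label{lem}
Let $X$ be a Gaussian vector, with any mean, whose covariance matrix has no eigenvalue larger than $L>0$. Put $S=\|X\|^2$ and $\mu=ES$. Then
\[
P(|S-\mu|\ge\delta\mu)\le2\exp\left(-\frac{\delta^2\mu}{16L}\right),\qquad0<\delta\le1.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem}]
An orthogonal transformation does not change $S$, so we may assume that the coordinates $X_j$ are independent, with means $a_j$ and variances $s_j\le L$. Let $|t|\le1/(4L)$, so that $1-2ts_j\ge1/2$. Completing the square in the Gaussian integral, and then using $\log u\le u-1$, we get
\[
\log Ee^{tX_j^2}=\frac{ta_j^2}{1-2ts_j}+\frac12\log\frac1{1-2ts_j}
\le\frac{t(a_j^2+s_j)}{1-2ts_j}
=\left(t+\frac{2s_jt^2}{1-2ts_j}\right)EX_j^2.
\]
The last fraction is at most $4Lt^2$, so summing over $j$ gives $Ee^{t(S-\mu)}\le e^{4Lt^2\mu}$. By Markov's inequality with $t=\pm\delta/(8L)$, each of the two tails has probability at most $e^{4Lt^2\mu-|t|\delta\mu}=e^{-\delta^2\mu/(16L)}$.
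\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The function $Q$ is continuous on the compact set $\Theta$ and vanishes only at $\theta_0$. It is therefore bounded away from $0$ outside each neighbourhood of $\theta_0$. Thus, for any sequence $(\theta_n)$ in $\Theta$,
\begin{equation}\label{sep}
Q(\theta_n)\to0\quad\mbox{implies}\quad\theta_n\to\theta_0.
\end{equation}
Since $\hat\theta_n$ minimizes $Q_n$,
\[
0\le Q(\hat\theta_n)\le Q_n(\hat\theta_n)-v+D_n\le Q_n(\theta_0)-v+D_n\le2D_n.
\]
The result follows from Theorem~\ref{thm1} and \eqref{sep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
{\it Part (i)}: Denote the supremum by $e_n$. Wherever it is defined, $\log\tilde g_n(z)$ is a convex combination of values $\log\hat g_n(z_i)$ with $|z_i-z|<h_n$. Hence
\[
e_n\le\|\log\hat g_n-\log g_0\|_\infty+\sup_{|z-z'|\le h_n}|\log g_0(z)-\log g_0(z')|.
\]
This tends to $0$ almost surely, by Corollary~\ref{cor1} and the uniform continuity of $\log g_0$ on $[0,A]$.

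\noindent{\it Part (ii)}: By the triangle inequality, as in \eqref{lip}, exchanging $g_0$ and $\tilde g_n$ changes $\sqrt{Q_n(\gamma,\cdot)}$ by at most $e_n$. Together with the definition of $\tilde\gamma_n$, this gives
\[
\sqrt{Q_n(\tilde\gamma_n,g_0)}\le\sqrt{Q_n(\tilde\gamma_n,\tilde g_n)}+e_n
\le\sqrt{Q_n(\gamma_0,\tilde g_n)}+e_n\le\sqrt{Q_n(\theta_0)}+2e_n.
\]
The right hand side tends to $\sqrt v$ almost surely. Since $0\le Q(\tilde\gamma_n,g_0)\le Q_n(\tilde\gamma_n,g_0)-v+D_n$, it follows that $Q(\tilde\gamma_n,g_0)\to0$ almost surely. By \eqref{sep}, $\tilde\gamma_n\to\gamma_0$ almost surely.
\end{proof}

\end{document}
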